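# An inexact Newton method for strongly monotone variational inequalities with nonlinear constraints: a quadratic rate independent of degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Ni and Zhang proved local quadratic convergence of a smoothing inexact Newton method for strongly monotone variational inequalities with $m$ concave constraints. They assume linear independence and strict complementarity, and their constants blow up when either condition nearly fails. We keep strong monotonicity and Lipschitz derivatives, and assume otherwise only that a multiplier exists. Given bounds on the modulus, the Lipschitz constants and one multiplier, our method converges globally and reaches accuracy $\varepsilon$ in $\log_2\log_2(1/\varepsilon)+C$ iterations. The term $C$ is polynomial in $m$ and involves no inverse Jacobian, complementarity margin or error bound constant. All but at most $C$ iterations solve a single linear system inexactly. The others solve a quadratically constrained model, whose inner cost is not counted. We also show that, with $m+1$ variables and normalized data, the optimal worst-case number of evaluations for deterministic methods is $\log_2\log_2(1/\varepsilon)+\Theta(m)$ for large $m$ and sufficiently small $\varepsilon$.

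**Keywords:** variational inequalities; nonlinear constraints; inexact Newton method; degeneracy; global convergence; quadratic convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^m$ and $\Omega=\{x\mid g(x)\ge0\}$. The variational inequality studied here asks for $x^*\in\Omega$ with
$$(x-x^*)^\top F(x^*)\ge0\qquad\forall x\in\Omega. \tag{1}$$
It covers convex programs and many equilibrium models [2]. Its KKT system is
$$\mathcal L(x,\lambda):=F(x)-\nabla g(x)^\top\lambda=0,\quad \lambda\ge0,\quad g(x)\ge0,\quad\lambda^\top g(x)=0. \tag{2}$$

Ge, Ni and Zhang [1] use the smoothed Fischer–Burmeister function to write (2) as an equation $H(u)=0$. Their Theorem 3.1 gives local quadratic convergence of an inexact Newton method when $F$ is strongly monotone, $g$ is concave, the rows of $\nabla g(x^*)$ are independent and strict complementarity holds. The radius and the rate depend on $\|\nabla H(u^*)^{-1}\|$ and on the Lipschitz constant of $\nabla H$, which grows as the complementarity margin shrinks. Their global rate theorem also assumes that unit steps are eventually accepted.

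It is known how to remove these regularity conditions asymptotically. Semismooth analysis dispenses with strict complementarity [3, 4]. Stabilized Newton and LP-Newton methods allow dependent gradients [5–7], and active-set techniques reduce the subproblems to linear systems [8–10]. The constants then depend on a generalized Jacobian or on a local error bound, as they do in the more recent work [11, 12].

Such constants are not controlled by the size and smoothness of the data. Take $F(x)=(x_1,x_2+1)$ and $g(x)=(x_2+tx_1,\,x_2-tx_1)$ with small $t>0$. The only KKT pair is $x^*=0$, $\lambda^*=(\frac12,\frac12)$. The pair $x=(t,0)$, $\lambda=(1,0)$ violates (2) by only $O(t^2)$. Thus $\|\nabla H(u^*)^{-1}\|$ and the Lipschitz error bound constants, both primal and primal-dual, tend to infinity as $t\to0$.

Other approaches pay a different price. Path following gives bounds proportional to $\log(1/\varepsilon)$; see [13] for smoothing Newton methods in symmetric cone programming. Linearizing only $F$ gives a uniform quadratic rate, but leaves the exact nonlinear constraints in every subproblem [14]. The closest methods replace $g$ by its quadratic model [15–17]. Anitescu [15] obtained order $3/2$ in this way, and Fukushima, Luo and Tseng [16] obtained asymptotic order two for convex programs. Order $3/2$ holds uniformly (Lemma 2.2 below). It leads to about $1.71\log_2\log_2(1/\varepsilon)$ iterations, each with a quadratically constrained subproblem.

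In this paper we show that order two can be attained uniformly, with a bounded number of such subproblems in the whole infinite run. We assume the following throughout.

- **(A1)** $F$ is $C^1$ and strongly monotone with modulus $\sigma>0$. Each $g_i$ is $C^2$ and concave.
- **(A2)** System (2) has a solution $(x^*,\lambda^*)$ with $\|\lambda^*\|_1\le\Lambda$, where $\Lambda>0$.
- **(A3)** On the ball of radius $1/\beta$ about $x^*$, $\nabla F$ is $L_F$-Lipschitz and each $\nabla^2g_i$ is $L_g$-Lipschitz, where $\beta>0$ and $\beta\ge(L_F+\Lambda L_g)/\sigma$.

The hypotheses of [1, Theorem 3.1] imply (A1)–(A3) for suitable constants. Let $r=\min\{m,n\}$, and let $M$ be the bound on the scaled data at $x^*$ defined in (4). If the Lipschitz bounds also hold within distance $3\|x^0-x^*\|$ of $x^*$, our method finds $x$ with $\|x-x^*\|\le\varepsilon$ after
$$\log_2\log_2\frac1{\beta\varepsilon}+O\Big(mr\log(2m)+\log\log M+(\beta\|x^0-x^*\|)^{2/3}\Big) \tag{3}$$
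iterations, for every $0<\varepsilon\le1/(4\beta)$. The $O$-term also bounds the number of iterations that are not single linear solves. To our knowledge, (3) is the first bound for this problem, using only derivatives of $F$ and $g$ at the iterates, that has leading coefficient one and no dependence on degeneracy.

The method differs from that of [1]. A regularization parameter and an index set replace the Fischer–Burmeister smoothing, as in [5, 10]. The main new point is that Newton's method can break down only near certain scales determined by minors of one fixed matrix. There may be exponentially many minors, but only $O(mr)$ of the scales can be widely separated. Splitting variables at a gap and counting exceptional events are ideas of Vavasis and Ye [18]. Our count uses the fact that rapidly decreasing numbers satisfy no small algebraic relation, which also underlies the Witness Theorem in [19].

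We write $\|\cdot\|$ for the 2-norm, and constants in $O(\cdot)$ are absolute. An *evaluation* returns $F,\nabla F,g,\nabla g$ and all $\nabla^2g_i$ at one point. Arithmetic is exact.

Section 2 contains the basic estimates. Sections 3 and 4 treat the local and the global algorithm. Section 5 studies the worst-case number of evaluations, and Section 6 concludes.

## 2 Preliminaries

Replace $F$ by $(\beta/\sigma)F(\cdot/\beta)$ and $g$ by $(\Lambda\beta^2/\sigma)g(\cdot/\beta)$. This multiplies $x^*$ by $\beta$ and divides $\lambda^*$ by $\Lambda$. All algorithms and proofs use these units, in which
$$\sigma=\Lambda=\beta=1,\qquad L_F+L_g\le1 .$$
In these units, put
$$M=\max_i\{4,\ \|\nabla F(x^*)\|,\ g_i(x^*),\ \|\nabla g_i(x^*)\|,\ \|\nabla^2g_i(x^*)\|\}. \tag{4}$$
Let $S=\{\lambda\ge0\mid\|\lambda\|_1\le1\}$. For $w=(x,\lambda)$ define
$$G(w)=(\mathcal L(w),g(x)),\qquad \gamma(w)=\lambda^\top g(x)+\max_i\max\{0,-g_i(x)\},\qquad h(w)=\|\mathcal L(w)\|+|\gamma(w)|.$$
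Note that $\gamma(w)\ge0$ when $\lambda\in S$.

On the unit ball about $x^*$ we have $\|\nabla F\|,\|\nabla^2g_i\|\le2M$, $\|\nabla g_i\|\le3M$ and $|g_i|\le4M$. Consequently,
$$G,\ \nabla G\text{ and }h\text{ are }100mM\text{-Lipschitz on }Z=\{(x,\lambda)\mid\|x-x^*\|\le1,\ \|\lambda\|_1\le4\}. \tag{5}$$
Strong monotonicity of $F$ and concavity of $g$ give the standard inequality
$$(G(w)-G(w'))^\top(w-w')\ge\|x-x'\|^2\qquad(\lambda,\lambda'\ge0). \tag{6}$$

**Lemma 2.1** *If $w=(x,\lambda)$ with $\lambda\ge0$, then*
$$\|x-x^*\|^2+\lambda^\top g(x^*)\le\mathcal L(w)^\top(x-x^*)+\gamma(w). \tag{7}$$
*If also $h(w)\le1$, the left side is at most $h(w)$. In particular, $h(w)=0$ implies (2).*

*Proof* Apply (6) with $w'=(x^*,\lambda^*)$ and use $(\lambda-\lambda^*)^\top g(x)\le\gamma(w)$. This gives (7). Its right side is at most $h(w)\max\{1,\|x-x^*\|\}$. Hence $h(w)\le1$ forces $\|x-x^*\|\le1$, and the remaining claims follow. ∎

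**Definition 2.1** Let $F_x$ be the first-order Taylor polynomial of $F$ at $x$, and $g_x$ the second-order one of $g$. Form $\mathcal L_x$ and $\gamma_x$ from them. A *model step* at $x$ returns $(y,\lambda)\in\mathbb R^n\times S$ such that, with $s=\|y-x\|$,
$$\|\mathcal L_x(y,\lambda)+4s(y-x)\|\le s^2/2,\qquad\gamma_x(y,\lambda)\le s^3/6. \tag{8}$$

Such a pair exists. By strong monotonicity, for each $\lambda\in S$ the first left side vanishes at a unique $y(\lambda)$, which depends continuously on $\lambda$. The variational inequality for $\lambda\mapsto g_x(y(\lambda))$ on the compact convex set $S$ has a solution, and there $\gamma_x=0$.

For $\lambda\in S$ and $x,y$ in the ball where the Lipschitz bounds hold, Taylor's theorem gives
$$\|\mathcal L(y,\lambda)-\mathcal L_x(y,\lambda)\|\le\tfrac12\|y-x\|^2,\qquad\|g(y)-g_x(y)\|_\infty\le\tfrac16\|y-x\|^3. \tag{9}$$

The next lemma combines the order $3/2$ estimate of [15] with the extragradient argument of Monteiro and Svaiter [20].

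**Lemma 2.2** *Let $e=\|x-x^*\|$, and let the Lipschitz bounds hold within distance $3e$ of $x^*$. Let $(y,\lambda)$ satisfy (8). If $s=0$, then $h(y,\lambda)=0$. Otherwise $x^+=x-\mathcal L(y,\lambda)/(4s)$ satisfies*
$$\|x^+-x^*\|^2+\frac{s^2}2+\frac{\|y-x^*\|^2}{2s}\le e^2. \tag{10}$$
*In both cases,*
$$s^2\le2e^2,\qquad3\|y-x^*\|\le(3e)^{3/2},\qquad h(y,\lambda)\le11e^2\ \text{ if }e\le\tfrac12. \tag{11}$$

*Proof* The case $s=0$ follows from Lemma 2.1, so let $s>0$. The model also satisfies (6). Apply this inequality to $(y,\lambda)$ and $(x^*,\lambda^*)$, and use (8) together with (9) at $x^*$. We get
$$4s^2(s-e)\le\tfrac12(s^2+e^2)(s+e)+\tfrac16s^3+\tfrac13e^3.$$
This is false if $s>2e$. Hence $\|y-x^*\|\le3e$, so (9) applies at $y$ and yields
$$\|\mathcal L(y,\lambda)+4s(y-x)\|\le s^2,\qquad0\le\gamma(y,\lambda)\le s^3/2.$$
In particular, $\|x^+-y\|\le s/4$ and $h(y,\lambda)\le5s^2+s^3/2$. By (7),
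$$\begin{aligned}\|x^+-x^*\|^2-e^2&=\|x^+-y\|^2-s^2-\frac{\mathcal L(y,\lambda)^\top(y-x^*)}{2s}\\&\le\frac{s^2}{16}-s^2+\frac{s^2}4-\frac{\|y-x^*\|^2}{2s}.\end{aligned}$$
This proves (10). It follows that $s^2\le2e^2$ and $\|y-x^*\|^2\le2se^2\le3e^3$, which gives (11). ∎

Suppose that $\lambda\ge0$ and $h(x,\lambda)=t\le2^{-10}$. Take four successive model steps from $x$, each at the point $y$ returned by the previous one. By Lemma 2.1 and (11), the error after three steps is at most $9t^{3/2}$. The fourth step therefore returns a pair $w'$ with
$$h(w')\le891t^3\le t^2. \tag{12}$$

We now define the scales at which Newton's method may break down. Put
$$p=m+1,\qquad N=(r+1)(m+1).$$
Let $U\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains every $\nabla g_i(x^*)$, and hence $F(x^*)$. Set
$$W=\begin{pmatrix}U^\top F(x^*)&-U^\top\nabla g(x^*)^\top\\0&g(x^*)^\top\end{pmatrix},\qquad\psi(\lambda)=\left\|W\binom1\lambda\right\|_1 .$$
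The matrix $W$ has $N$ entries. For $\lambda\ge0$,
$$h(x^*,\lambda)\le\psi(\lambda)\le\sqrt m\,\|\mathcal L(x^*,\lambda)\|+\lambda^\top g(x^*). \tag{13}$$

**Definition 2.2** An *elementary vector* of a subspace is a nonzero member with minimal support. A *critical ratio* is a number $\|Wv\|_1/\|v\|_1$, where $(v,Wv)$ is an elementary vector of the graph of $W$.

There are finitely many critical ratios. We use Rockafellar's conformal decomposition theorem [21]: every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of that vector.

**Lemma 2.3** *Let $\eta\ge0$ and $\kappa>0$, and suppose that no critical ratio lies in $(\eta,1/\kappa)$. Let $\lambda\ge0$, $\|\lambda\|_1\le2$ and $\kappa\psi(\lambda)\le1/4$. Then there is $\hat\lambda\ge0$, with support contained in that of $\lambda$, such that*
$$\psi(\hat\lambda)\le4\eta,\qquad\|\hat\lambda-\lambda\|_1\le3\kappa\psi(\lambda).$$

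*Proof* Decompose $(v,Wv)$ for $v=(1,\lambda)$. Write $v=v'+v''$, where $v'$ collects the terms with ratio at most $\eta$. The other terms have ratio at least $1/\kappa$. Since signs agree, 1-norms add. Hence $v',v''\ge0$ and
$$\|Wv'\|_1\le3\eta,\qquad\|v''\|_1\le\kappa\psi(\lambda)\le\tfrac14.$$
Thus $v'=t(1,\hat\lambda)$ with $\frac34\le t\le1$, and $\psi(\hat\lambda)\le4\eta$. Since $v''=(1-t,\lambda-t\hat\lambda)$, the vector $t(\lambda-\hat\lambda)=(\lambda-t\hat\lambda)-(1-t)\lambda$ has 1-norm at most $2\|v''\|_1$. ∎

The following bound holds whatever the entries of $W$ are.

**Lemma 2.4** *If $\rho_1,\dots,\rho_\ell$ are positive critical ratios with $\rho_1\le\frac12$ and $\rho_{j+1}\le\rho_j^{\,p}$ for all $j<\ell$, then $\ell<20N$.*

*Proof* Suppose that such a sequence exists with $\ell=20N$. The graph of $W$ is the kernel of $(W,-I)$, which has $r+1\le p$ independent rows. By Cramer's rule, an elementary vector has at most $p+1$ nonzero entries, and after scaling these are signed maximal minors of $(W,-I)$. Hence
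$$\rho_j=P_j(W)/Q_j(W),\qquad Q_j(W)\ne0,$$
where $P_j,Q_j$ are integer polynomials in $N$ variables. Each has degree at most $p$, and the absolute values of its coefficients sum to at most $(p+1)!\le2^{p^2}$.

For $\alpha\in\{0,\dots,p-1\}^\ell$ let
$$R_\alpha=\prod_jP_j^{\alpha_j}Q_j^{\,p-1-\alpha_j}.$$
Consider the sums of the $R_\alpha$ over all subsets of indices. There are $2^{p^{20N}}$ subsets. Each sum has degree at most $\ell p^2$, so the number of available monomials is at most
$$\binom{\ell p^2+N}{N}\le\big(3(20p^2+1)\big)^N\le p^{8N}.$$
Each coefficient is an integer of absolute value at most $p^\ell2^{\ell p^2(p-1)}$, so it takes at most $2^{\ell p^3}\le2^{p^{8N}}$ values. There are therefore at most $2^{p^{16N}}$ different sums, and two subsets give the same polynomial. Subtract them, evaluate at $W$ and divide by $\prod_jQ_j(W)^{p-1}$. This gives
$$\sum_\alpha c_\alpha\rho^\alpha=0,\qquad c_\alpha\in\{0,\pm1\}\text{ not all zero},\qquad\rho^\alpha=\prod_j\rho_j^{\alpha_j}. \tag{14}$$

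Let $j$ be the last position where two indices $\alpha,\alpha'$ differ, say $\alpha_j>\alpha_j'$. Since $\rho_{i+1}/\rho_i\le\rho_i^{p-1}$,
$$\rho^\alpha/\rho^{\alpha'}\le\rho_j\Big/\prod_{i<j}\rho_i^{p-1}\le\rho_1\le\tfrac12.$$
So the largest nonzero term in (14) exceeds in absolute value all the others together. This is a contradiction. ∎

## 3 The inexact algorithm and its convergence

For $J\subset\{1,\dots,m\}$, consider pairs $u=(x,\lambda)$ with $\lambda_i=0$ outside $J$. Regard
$$E(u)=(\mathcal L(u),g_J(x))$$
as a function of $(x,\lambda_J)$. A *Newton step* replaces $u$ by $u+\Delta u$, where
$$\|E(u)+(\nabla E(u)+\mu I)\Delta u\|\le\mu^2,\qquad\mu=\|E(u)\|. \tag{15}$$
We take $\Delta u=0$ if $\mu=0$. When $\lambda\ge0$, the symmetric part of $\nabla E(u)$ is positive semidefinite, so the matrix in (15) is nonsingular for $\mu>0$.

**Algorithm 3.1** (Inexact Newton method)

*Step 0.* Take $w^0\in\mathbb R^n\times S$ with $h(w^0)\le2^{-10}$. Set $k=0$.

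*Step 1.* Write $w^k=(x^k,\lambda^k)$ and $h_k=h(w^k)$. Stop if $h_k=0$. Choose
$$\tau\in\{h_k^{(p+i)/(4p)}\mid i=1,\dots,p\}$$
so that no component of $\lambda^k$ lies in $(\tau,\tau h_k^{-1/(4p)}]$. Let $J=\{i\mid\lambda_i^k>\tau\}$. Obtain $u^0$ from $w^k$ by setting the multipliers outside $J$ to zero.

*Step 2.* For $j=1,2,\dots$, compute $u^j=(x,\lambda)$ from $u^{j-1}$ by (15). Continue as long as
$$\lambda\ge0,\qquad\|\lambda\|_1\le2,\qquad\max\{h(u^j),\|E(u^j)\|\}\le t_j:=h_k^{2^{j-4}}. \tag{16}$$

*Step 3.* If $u^j$ violates (16), select a pair with least $h$ among $w^k,u^0,\dots,u^{j-1}$. Take four successive model steps from it and call the result $w^{k+1}$. Increase $k$ by one and return to Step 1.

**Remark 1**

(1) The $p$ intervals in Step 1 are disjoint and $\lambda^k$ has $p-1$ components, so $\tau$ exists.

(2) By (11), one model step supplies $w^0$ from any $x$ with $\|x-x^*\|\le1/(128\beta)$ in the original units. No multiplier estimate is needed.

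(3) A *round* is one pass through Steps 1–3. An *iteration* is one Newton step or one model step, and it requires one new evaluation. If round $k$ is completed after $j$ Newton steps, then (12) gives
$$h_{k+1}\le\min\{h_k,h(u^0),\dots,h(u^{j-1})\}^2\le\min\{h_k^2,t_j\}. \tag{17}$$

Define
$$k_0=\lceil\log_2(200p\log_2(100mM))\rceil,\qquad q=1+\lceil\log_2(600p^2)\rceil,\qquad K=k_0+20Nq.$$
Then $K=O(mr\log(2m)+\log\log M)$.

**Theorem 3.1** *Under (A1)–(A3), Algorithm 3.1 has the following properties.*

(1) *At most $K$ rounds are completed. Thus all but at most $4K$ iterations are unit Newton steps (15).*

(2) *After $I$ iterations, let $(\bar x,\bar\lambda)$ have least $h$ among the computed pairs with nonnegative multiplier. In the original units,*
$$\|\bar x-x^*\|\le\beta^{-1}\,2^{-2^{I-8K-7}}. \tag{18}$$

(3) *Either the algorithm stops at a solution of (2), or the iterates of its last round converge Q-quadratically to one.*

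The constant in part (3), unlike those in (1) and (2), depends on the particular problem. Part (3) is of the known type [8–10]; the new content is in (1) and (2). The proof needs two lemmas.

**Lemma 3.1** *Let $\kappa\ge100mM$ and $\eta\ge0$, with no critical ratio in $(\eta,1/\kappa)$. Let $u=(x,\lambda)$, where $\lambda\ge0$ is supported in $J$ and $\|\lambda\|_1\le2$. Put $e=\|x-x^*\|$ and $\mu=\|E(u)\|$. Let $\zeta\ge4\eta+\|g_J(x^*)\|$, and suppose that $e,\mu,\zeta\le\kappa^{-20}$. Then*
$$h(u)\le\kappa^8(\mu+\zeta). \tag{19}$$
*If also $\zeta\le\mu^2$, every step (15) satisfies*
$$\|\Delta u\|\le\kappa^{15}\mu,\qquad\|E(u+\Delta u)\|\le\kappa^{31}\mu^2. \tag{20}$$

*Proof* Put $\xi=\mu+\zeta$. By (5) and (13),
$$\psi(\lambda)\le\sqrt m(\mu+\kappa e)+2\zeta\le\kappa^2(\xi+e)/3.$$
Lemma 2.3 therefore gives $\hat u=(x^*,\hat\lambda)\in Z$, with $\hat\lambda\ge0$ supported in $J$, such that
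$$\|E(\hat u)\|\le\zeta,\qquad h(\hat u)\le\zeta,\qquad D:=\|u-\hat u\|\le2\kappa^3(\xi+e).$$
Inequality (6) gives $e^2\le\xi D$. Hence
$$D\le2\kappa^3\xi+2\kappa^3\sqrt{\xi D}\le2\kappa^3\xi+2\kappa^6\xi+D/2,$$
so $D\le8\kappa^6\xi$. Now (19) follows from $h(u)\le\zeta+\kappa D$.

For (20) we may assume $\mu>0$. Since $\zeta\le\mu^2$, we have $D\le\kappa^7\mu$. The matrix $A=\nabla E(u)$ has positive semidefinite symmetric part, so
$$\|(A+\mu I)^{-1}\|\le1/\mu,\qquad\|(A+\mu I)^{-1}A\|\le1.$$
Also $\|E(u)-A(u-\hat u)\|\le\zeta+\kappa D^2/2$. Thus
$$\|\Delta u\|\le D+\frac{\zeta+\kappa D^2/2+\mu^2}{\mu}\le\kappa^{15}\mu.$$
In particular $u+\Delta u\in Z$, and
$$\|E(u+\Delta u)\|\le\mu^2+\mu\|\Delta u\|+\tfrac\kappa2\|\Delta u\|^2\le\kappa^{31}\mu^2.\qquad∎$$

**Lemma 3.2** *Suppose that $h_k\le(100mM)^{-200p}$, that round $k$ is completed, and that $h_{k+1}>0$. Then a critical ratio lies in $\big(h_{k+1}^3,\ h_k^{1/(200p)}\big)$.*

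*Proof* Suppose not. Put $\kappa=h_k^{-1/(200p)}\ge100mM$, $\eta=h_{k+1}^3$ and $\zeta=h_{k+1}^2$. By Step 1,
$$h_k^{1/2}\le\tau\le h_k^{1/4}\le\kappa^{-100},\qquad\lambda_i^k>\kappa^{50}\tau\quad(i\in J). \tag{21}$$

We first show that the constraints in $J$ are nearly active. Write $u^0=(x^k,\tilde\lambda)$, so that $\|\tilde\lambda-\lambda^k\|\le m\tau$. Lemma 2.1 gives $\|x^k-x^*\|\le\tau$ and $\tilde\lambda^\top g(x^*)\le h_k$. Therefore
$$\psi(\tilde\lambda)\le\sqrt m\,\big(h_k+\kappa(m+1)\tau\big)+h_k\le\kappa^3\tau.$$
Lemma 2.3 gives $\hat\lambda\ge0$ with $\|\hat\lambda-\tilde\lambda\|_1\le3\kappa^4\tau$ and $\hat\lambda^\top g(x^*)\le4\eta$. By (21), $\hat\lambda_i\ge\tau$ for $i\in J$. Since $g(x^*)\ge0$ and $8h_{k+1}\le\tau$,
$$4\eta+\|g_J(x^*)\|\le8\eta/\tau\le\zeta.$$
Writing $\mu_i=\|E(u^i)\|$, we also obtain
$$\mu_0\le h_k+\kappa(m+1)\tau+\zeta\le\kappa^2\tau.$$

Let $j$ be the index at which (16) fails. We claim that, for $0\le i\le j$,
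$$\kappa^{31}\mu_i\le h_k^{2^{i-3}},\qquad\mu_i\le2^{-i}\kappa^2\tau,\qquad\|u^i-u^0\|\le(2-2^{1-i})\kappa^{17}\tau. \tag{22}$$
This holds for $i=0$, because $\kappa^{33}\tau\le\tau^{1/2}\le h_k^{1/8}$.

Assume (22) for some $i\le j$. By (21), the multiplier of $u^i$ is positive on $J$ and has 1-norm at most 2. The primal error of $u^i$ is at most $3\kappa^{17}\tau\le\kappa^{-20}$. So Lemma 3.1 applies to $u^i$.

If $i<j$, then $\mu_i\ge h_{k+1}$. Otherwise (19) would give
$$h(u^i)\le2\kappa^8h_{k+1}<h_{k+1}^{1/2},$$
contrary to (17). Hence $\zeta\le\mu_i^2$, and (20) proves (22) for $i+1$. This establishes the claim.

In particular, $u^j$ meets both conditions on $\lambda$ in (16). By (19), (22) and $h_{k+1}\le t_j\le\frac12$,
$$\max\{h(u^j),\mu_j\}\le\kappa^8(\mu_j+h_{k+1}^2)\le t_j^2+\tfrac12h_{k+1}\le t_j.$$
So $u^j$ satisfies (16), a contradiction. ∎

*Proof of Theorem 3.1* (1) Suppose that more than $K$ rounds are completed. By (17), $h_k\le2^{-2^k}$. So for $k_0\le k<K$, Lemma 3.2 supplies a critical ratio $\rho_k$ with
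$$h_{k+1}^3<\rho_k<h_k^{1/(200p)}\le\tfrac12.$$
If $k+q<K$, then $h_{k+q}\le h_{k+1}^{600p^2}$, and hence
$$\rho_{k+q}<h_{k+1}^{3p}<\rho_k^{\,p}.$$
The $20N$ ratios $\rho_{k_0+iq}$, $0\le i<20N$, contradict Lemma 2.4.

(2) Let $\theta(t)=\log_2\log_2(1/t)$, with $\theta(0)=\infty$. A completed round with $j$ Newton steps has $j+4$ iterations, and by (17) it raises $\theta(h_k)$ by at least $j-4$. If $I_k$ iterations precede round $k$, then
$$\theta(h_k)\ge3+I_k-8k.$$
After $i$ iterations of round $k$, either $i\le5$, or a Newton iterate of index at least $i-5$ has passed (16). In both cases the least residual $\bar h$ so far satisfies
$$\theta(\bar h)\ge\theta(h_k)+i-9\ge I-8K-6,\qquad I=I_k+i.$$
Lemma 2.1 gives $\|\bar x-x^*\|\le\bar h^{1/2}$, which is (18) after rescaling.

(3) If the algorithm does not stop, its last round is infinite. By (16) and Lemma 2.1, $\mu_j=\|E(u^j)\|\to0$ and the primal iterates tend to $x^*$. Hence $g_J(x^*)=0$.

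Choose $\kappa\ge100mM$ so that no critical ratio lies in $(0,1/\kappa)$. For large $j$, Lemma 3.1 applies with $\eta=\zeta=0$. By (20), the $u^j$ converge to some $u^\infty$, and $h(u^\infty)=0$, $E(u^\infty)=0$. For large $j$,
$$\|u^{j+1}-u^\infty\|\le2\kappa^{15}\mu_{j+1}\le2\kappa^{46}\mu_j^2\le2\kappa^{48}\|u^j-u^\infty\|^2.\qquad∎$$

**Remark 2** Parts (1) and (3) use Step 3 only through (17) and $\lambda^{k+1}\in S$. They remain true if the model steps are replaced by any procedure with these two properties.

## 4 The global inexact algorithm and its convergence

To reach the starting region of Algorithm 3.1, we use the extragradient point of Lemma 2.2, following [20].

**Algorithm 4.1** (Global inexact Newton method)

*Step 0.* Take any $x^0\in\mathbb R^n$ and set $i=0$.

*Step 1.* Compute a model step $(y,\lambda)$ at $x^i$. If $h(y,\lambda)\le2^{-10}$, go to Step 3.

*Step 2.* Set $x^{i+1}=x^i-\mathcal L(y,\lambda)/(4\|y-x^i\|)$. Increase $i$ by one and return to Step 1.

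*Step 3.* Run Algorithm 3.1 from $(y,\lambda)$.

**Theorem 4.1** *Assume (A1)–(A3), with the Lipschitz bounds valid also within distance $3\|x^0-x^*\|$ of $x^*$. Then Algorithm 4.1 stops at a solution of (2) or converges Q-quadratically to one. In the original units, its whole run contains at most*
$$24(\beta\|x^0-x^*\|)^{2/3}+75+4K$$
*model steps. For $0<\varepsilon\le1/(4\beta)$, the number of iterations and of evaluations needed to obtain $\|\bar x-x^*\|\le\varepsilon$ is bounded by (3).*

*Proof* By (10), the errors $e_i=\|x^i-x^*\|$ do not increase, so Lemma 2.2 applies at every step. If $s\ge e_i/2$, then (10) lowers $e_i^2$ by at least $e_i^2/8$. Otherwise $\|y-x^*\|\ge e_i/2$, and the decrease is at least
$$\frac{s^2}2+\frac{e_i^2}{8s}\ge\frac{e_i^{4/3}}8,$$
as one sees by comparing $s$ with $e_i^{2/3}/2$. Thus
$$e_{i+1}^2\le e_i^2-\tfrac18\min\{e_i^2,e_i^{4/3}\}.$$

While $e_i\ge1$, concavity of the cube root gives $e_{i+1}^{2/3}\le e_i^{2/3}-1/24$. Afterwards $e_{i+1}^2\le\frac78e_i^2$, so 73 further steps give $e_i\le2^{-7}$. At such a point the test in Step 1 succeeds, by (11).

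Step 3 is therefore reached after at most $24e_0^{2/3}+75$ model steps, each using two evaluations. Theorem 3.1 gives the remaining assertions. ∎

**Remark 3** Acceptance of unit steps is here a conclusion, whereas it is a hypothesis in [1, Theorem 4.2]. The algorithms use $\sigma$, $\Lambda$ and $\beta$, but not $M$ or $W$. A model step needs an inner solver for an explicit monotone problem with quadratic constraints. That solver makes no evaluations of $F$ or $g$, and its work is not included in (3).

## 5 Worst-case results

We report no numerical experiments. Instead we examine how far (3) can be improved. Let $\mathcal P_m$ be the class of problems satisfying (A1)–(A3) with $n=m+1$, $\sigma=\Lambda=\beta=1$, $M=4$, $\|x^*\|\le1$ and global Lipschitz bounds.

The first result uses a resisting oracle in the manner of [22]. Lower bounds of order $\log\log(1/\varepsilon)$ for unconstrained problems appear in [23]; the term in $m$ is the point here.

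**Theorem 5.1** *There are an absolute constant $C$ and numbers $\varepsilon_m>0$ with the following property. If $0<\varepsilon<\varepsilon_m$ and a deterministic method finds $x^*$ to accuracy $\varepsilon$ with at most $T$ evaluations on every problem in $\mathcal P_m$, then*
$$T\ge\log_2\log_2(1/\varepsilon)+0.4m-C.$$
*This remains true if the problems must be $C^\infty$ and satisfy linear independence and strict complementarity.*

*Proof* Fix a smooth function $\phi$ equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Let $C_0\ge1$ bound the first three derivatives of $y\mapsto\phi(\|y\|)$; it can be chosen independently of the dimension. Put $c=1/(100C_0)$ and
$$a_1=c/m,\qquad a_i=(ca_{i-1}^3/m)^{1/2}\quad(2\le i\le m),\qquad a_i=ca_{i-1}^2\quad(i>m).$$
Then $a_i\le ca_{i-1}$. Let $\varepsilon_m=a_{m+1}$, and assume first that $T\ge m$.

*The problems.* Take signs $\omega_1,\dots,\omega_{T+1}\in\{\pm1\}$. Let $z^0=0$, and obtain $z^i$ from $z^{i-1}$ by adding $\omega_ia_i$ to coordinate $\nu(i)=\min\{i,n\}$. Put $\phi_1=1$ and
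$$\phi_i(x)=\phi(\|x-z^{i-1}\|/a_{i-1})\qquad(i\ge2),$$
where for $i\le m$ the norm is taken over the first $i-1$ coordinates only. Define
$$\begin{aligned}g_i(x)&=8ma_i\big(x_i-\omega_ia_i\phi_i(x)\big)-\sum_{j<i}a_{i-1}(x_j^2-a_j^2)&&(i\le m),\\F_i(x)&=2x_i+4a_i&&(i\le m),\\F_n(x)&=2x_n-2\sum_{i=m+1}^{T+1}\omega_ia_i\phi_i(x).\end{aligned}$$

For $2\le i\le m$, the term of $g_i$ containing $\phi_i$ has amplitude $8ca_{i-1}^3$. Its Hessian has norm at most $8cC_0a_{i-1}\le2a_{i-1}$, and its third derivative has norm at most $8cC_0$. So $g_i$ is concave and $L_g\le\frac12$.

The gradients of the $\phi_i$ with $i>m$ are supported in disjoint annuli. Hence $\|\nabla F-2I\|\le1$ and $L_F\le2cC_0\le\frac12$.

Near $x^*=z^{T+1}$ every $\phi_i$ equals 1. Thus $g(x^*)=0$ and $F_n(x^*)=0$, and the remaining equations of $\mathcal L(x^*,\lambda)=0$ read
$$8m\lambda_j=4+2\omega_j\Big(1+\sum_{j<i\le m}a_{i-1}\lambda_i\Big)\qquad(j\le m).$$
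Backward induction gives $0<\lambda_j<1/m$. The first $m$ columns of $\nabla g(x^*)$ form a triangular matrix with nonzero diagonal. Also $M=4$ and $\|x^*\|\le1$. So the problem belongs to $\mathcal P_m$ and has the stated regularity.

*The oracle.* Let $y^i$ be the $i$th evaluation point and $y^{T+1}$ the output. Choose $\omega_i$ so that $\omega_i(y^i-z^{i-1})_{\nu(i)}\le0$. For $l>i$ and any later signs,
$$|(y^i-z^{l-1})_{\nu(i)}|\ge a_i-\sum_{j>i}a_j>a_i/2\ge a_{l-1}/2.$$
So $\phi_l$ vanishes near $y^i$. The $i$th answer thus depends only on $\omega_1,\dots,\omega_i$, and the choices are consistent. The output has error at least $a_{T+1}$.

A method with $T\le m$ may be padded to $m$ evaluations, and then has error at least $\varepsilon_m$. Hence a successful method has $T>m$ and $a_{T+1}\le\varepsilon$.

The numbers $b_i=\log_2(m/(ca_i))$ satisfy $b_i=\frac32b_{i-1}$ for $2\le i\le m$, and $b_i\le2b_{i-1}$ for $i>m$. Therefore
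$$\log_2(1/\varepsilon)\le b_{T+1}\le2^{T+1-m}(3/2)^{m-1}\cdot2\log_2(m/c).$$
Take logarithms and use $\log_2(4/3)>0.41$. ∎

So the leading coefficient in (3) is optimal, and the additive term must grow with $m$. If only evaluations are counted, the lower bound can be matched. The next proof uses the weighted majority rule of Littlestone and Warmuth [24], and may require exponential work between evaluations.

**Theorem 5.2** *Under the assumptions of Theorem 4.1, a deterministic method reaches accuracy $\varepsilon\le1/(4\beta)$ with*
$$\log_2\log_2\frac1{\beta\varepsilon}+O\Big(r\log\frac{2m}r+\log\log M+(\beta\|x^0-x^*\|)^{2/3}\Big)$$
*evaluations. Hence the optimal number of evaluations on $\mathcal P_m$ is $\log_2\log_2(1/\varepsilon)+\Theta(m)$ for large $m$ and $\varepsilon<\varepsilon_m$.*

*Proof* Steps 0–2 of Algorithm 4.1 and four further model steps give an evaluated point $x$ with $\|x-x^*\|\le d=1/80$. We describe a stage that replaces $d$ by $40d^2$, and so squares $40d$. Initially, give weight 1 to every $J\subset\{1,\dots,m\}$ with $|J|\le r$.

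*One stage.* Each $J$ proposes a point $y_J$ with $\|y_J-x\|\le d$ for which some $\lambda\in S$, supported in $J$, satisfies
$$\|\mathcal L_x(y_J,\lambda)\|\le d^2/2,\qquad\|(g_x(y_J))_J\|_\infty\le d^3/6. \tag{23}$$
If there is no such point, it proposes $x$. Choose a proposal $x'$ that maximizes the total weight of the proposals within distance $8d^2$ of it.

Evaluate at $x'$ and compute the length $s$ of a model step there. Since $\|x'-x^*\|\le1/40$, (11) gives
$$\|x'-x^*\|\le2s\le3\|x'-x^*\|.$$
If $2s\le40d^2$, accept $x'$. Otherwise call the stage a *mistake*. Then take three model steps from $x$, at the cost of three evaluations, and accept the resulting point $x''$. It satisfies $\|x''-x^*\|\le9d^3\le d^2$. Halve the weight of each $J$ with $\|y_J-x''\|>4d^2$.

At a mistake, at least half of the total weight is halved. If not, more than half would lie within $4d^2$ of $x''$, and so more than half would lie within $8d^2$ of $x'$. These two groups would meet, giving $\|x'-x^*\|\le13d^2$, and $x'$ would have been accepted.

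*One set is rarely penalized.* Choose $\lambda^*$ to be a vertex of the multiplier set with least 1-norm, and let $J$ be its support. Then $B=\nabla g_J(x^*)$ has independent rows, so $|J|\le r$. By (9), $(x^*,\lambda^*)$ satisfies (23).

Let $(y_J,\lambda)$ be the pair actually proposed. Put $f=y_J-x^*$, $v=(\lambda-\lambda^*)_J$ and $\kappa=100mM$. By (9), $\|\mathcal L(y_J,\lambda)\|\le d^2$ and $\|g_J(y_J)\|_\infty\le d^3/3$. From (6), (5) and $\|f\|\le2d$ we get
$$\|f\|^2\le3d^3,\qquad\|B^\top v\|\le3\kappa d^{3/2},\qquad\|Bf\|\le2\kappa d^3.$$

Suppose that $d\le(2\kappa^2)^{-4}$ and that $B$ has no singular value in $(d^2/2,d^{1/4})$. The singular value decomposition gives $v=v'+v''$ with $\|B^\top v'\|\le d^2$ and $\|v''\|\le3\kappa d^{5/4}$. Strong monotonicity of $\mathcal L(\cdot,\lambda)$ yields
$$\|f\|^2\le d^2\|f\|+v^\top Bf\le2d^2\|f\|+6\kappa^2d^{17/4}\le2d^2\|f\|+3d^4.$$
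So $\|f\|\le3d^2$, and the weight of $J$ is not halved.

Since $40d$ is squared at each stage, the condition on $d$ fails in $O(\log\log\kappa)$ stages, and each singular value lies in $(d^2/2,d^{1/4})$ in $O(1)$ stages. The weight of $J$ is thus halved $O(r+\log\log\kappa)$ times.

The total weight starts at no more than $(3m/r)^r$, and each mistake multiplies it by at most $3/4$. Comparing it with the weight of $J$ bounds the number of mistakes by $O(r\log(2m/r)+\log\log M)$. Every other stage uses one evaluation, which proves the bound. The last assertion follows by taking $x^0=0$ and using Theorem 5.1. ∎

## 6 Conclusions

For strongly monotone variational inequalities satisfying (A1)–(A3), linear independence and strict complementarity can be removed from the iteration bound as well as from the hypotheses. However degenerate the constraints are, the loss relative to exact digit doubling is $O(mr\log(2m)+\log\log M)$ iterations, and only that many iterations need more than one linear solve. A loss of order $m$ is unavoidable for deterministic methods when $n=m+1$. We have not determined whether a loss of $O(m)$ can be achieved without enumerating index sets, and we have not bounded the inner work of the model steps.
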